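\documentclass[10pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\tf}{\tilde{f}}

\title{Sublogarithmic Wavelet Regression of\\ Molecular Coulomb Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Coulomb energy of the exact ground state charge density of a molecule can be regressed within an error $\epsilon$ from $O(|\log\epsilon|^{2/3})$ quadratic wavelet invariants. This improves the $O(|\log\epsilon|)$ bound of Hirn, Mallat and Poilvert. The regression is linear, with explicit weights which are the same for all molecules. It extrapolates across scales, using the behavior of the many-electron Schr\"odinger equation under dilations. If the electronic density is only known to be Lipschitz and integrable, the same formula succeeds with $(4/3+o(1))|\log_2\epsilon|$ invariants, and the logarithmic order is then optimal. For Lipschitz densities with exponential decay, we show that the number of Fourier invariants required is exactly of order $\epsilon^{-1/3}|\log\epsilon|$.
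\end{abstract}

\tableofcontents

\section{Introduction}

Many learning algorithms in quantum chemistry write the energy of a molecule as a linear combination of isometry invariants of a charge density. The number of invariants needed to reach a given precision measures how well a dictionary is adapted to the physics. The Coulomb energy is a part of the molecular energy for which this number can be studied rigorously.

Hirn, Mallat and Poilvert \cite{HMP} considered densities made of point charges and an integrable Lipschitz function. Their main theorem reaches an error $O(\epsilon)$ with $3|\log_2\epsilon|$ quadratic wavelet invariants. Assuming exponential decay, they also obtain an error $O(\epsilon^{1-\delta})$ from $\epsilon^{-2}$ Fourier invariants, and they remark that higher order quadratures bring this exponent close to $1$. They give no lower bounds. Solid harmonic and steerable versions of the dictionary have since been applied to three dimensional systems \cite{Eickenberg,Brumwell}, but we know of no later improvement of these counts.

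The density which motivates these theorems is that of the nuclei and of the exact electronic ground state. The goal of this paper is to show that for this density the number of wavelet invariants drops to $O(|\log\epsilon|^{2/3})$, for any number of electrons and nuclei. We keep a single wavelet, dyadic scales and a linear regression.

Section~\ref{sec:densities} defines the classes of densities, and Section~\ref{sec:invariants} reviews the two dictionaries. The invariants of a point charge contain a self-interaction, which makes the sums of \cite{HMP} diverge unless it is removed. Our weights cancel it. Section~\ref{sec:fourier} shows that the optimal number of Fourier invariants is of order $\epsilon^{-1/3}|\log\epsilon|$. Section~\ref{sec:wavelet} proves the main result, Theorem~\ref{thm:main}, which also lowers the constant $3$ to $4/3$ for Lipschitz densities. Section~\ref{sec:lower} shows that on the Lipschitz class the logarithmic order cannot be improved, and neither can the constant $4/3$ if the wavelet spans less than two octaves. Lipschitz regularity alone therefore cannot give a sublogarithmic bound.

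The weights perform a Richardson extrapolation with repeated roots \cite{Sidi}. To justify it, we need control to all orders of the fine scale wavelet energies, to which collisions of any number of particles contribute. Logarithmic singularities at such collisions were found by Fock \cite{Fock} and by Demkov and Ermolaev \cite{DE}, and Morgan \cite{Morgan} studied the convergence of Fock's series for helium. Other rigorous results describe two-particle collisions \cite{FHHS}, the third radial derivative of the density at a nucleus \cite{FHS}, and weighted bounds on all derivatives \cite{FS,AMN}. These do not give the estimate we need, which is proved directly in Appendix~\ref{app:series}. The proof uses the cluster decompositions familiar in many-body theory (see for instance \cite{FS}), and an induction on collision planes in the spirit of Melrose's push-forward theorem \cite{Melrose}. Obtaining superexponential convergence from an entire function of slow growth is an idea from the theory of dynamical zeta functions \cite{Ruelle}.

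\section{Molecular Charge Densities}\label{sec:densities}

A charge density is a real measure
\[
\rho=\sum_{k=1}^K z_k\,\delta_{r_k}+g(u)\,du,\qquad \|\rho\|_1=\sum_k|z_k|+\|g\|_1<\infty,
\]
on $\R^3$. Let $\mu$ be the image under $(u,v)\mapsto u-v$ of the restriction of $\rho\otimes\rho$ to $\{u\neq v\}$. The Coulomb energy, in which a point charge does not interact with itself, is
\[
U(\rho)=\iint_{u\ne v}\frac{d\rho(u)\,d\rho(v)}{|u-v|}=\int\frac{d\mu(u)}{|u|}.
\]

A molecule with $N$ electrons and nuclear charges $z_k>0$ has the Hamiltonian
\[
H=-\frac12\Delta-\sum_{i=1}^N\sum_{k=1}^K\frac{z_k}{|x_i-r_k|}+\sum_{i<i'}\frac1{|x_i-x_{i'}|}.
\]
A bound state is a solution of $H\Psi=E\Psi$ with $\|\Psi\|_2=1$, whose $2^N$ spin components lie in $\mathbf H^1(\R^{3N})$. No symmetry is assumed. Its electronic density $\rho_\Psi$ is defined by $\int\phi\,\rho_\Psi=\sum_i\int\phi(x_i)|\Psi(x)|^2dx$.

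Fix $A\geq2$. We consider three classes, in each of which $|r_k-r_l|\ge1/A$ for $k\neq l$.
\begin{enumerate}
\item {\bf Lipschitz densities} $\cL_A$: $\|\rho\|_1\le A$ and $g$ is $A$-Lipschitz.
\item {\bf Decaying Lipschitz densities} $\cE_A$: $\rho\in\cL_A$, and
\begin{equation}\label{eq:decay}
|r_k|\le A,\qquad |g(u)|\le A\,e^{-|u|/A}.
\end{equation}
\item {\bf Bound state densities} $\cB_A$: $g=-\rho_\Psi$ for a bound state with $N,K,z_k,|E|\le A$, and \eqref{eq:decay} holds.
\end{enumerate}
The first two classes are the hypotheses of the wavelet and Fourier theorems of \cite{HMP}, with the constants made explicit. An eigenfunction whose energy is below the essential spectrum of its symmetry sector satisfies $|\Psi(x)|\le Ce^{-c|x|}$; see \cite{Agmon} and \cite[Remark~1.6]{FS}. Every such ground or excited state thus defines an element of $\cB_A$ for some $A$.

Unless stated otherwise, $C$ and $c$ are positive constants which depend only on $A$ and on the wavelet. In all three classes $\|\rho\|_1+\|g\|_\infty\le C$, so $\int(1+|u|^{-1})\,d|\mu|\le C$. In $\cE_A$ and $\cB_A$ we also have
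\begin{equation}\label{eq:moment}
\int e^{|u|/(2A)}\,d|\mu|(u)\le C.
\end{equation}

\section{Quadratic Fourier and Wavelet Invariants}\label{sec:invariants}

With $\hrho(\omega)=\int e^{-iu\cdot\omega}d\rho(u)$, the Fourier invariant of radius $\alpha\ge0$ is
\begin{equation}\label{eq:fourierinv}
\|\hrho_\alpha\|_2^2=\int_{S^2}|\hrho(\alpha\eta)|^2d\eta=4\pi\sum_kz_k^2+4\pi\int\frac{\sin(\alpha|u|)}{\alpha|u|}\,d\mu(u).
\end{equation}

Following \cite{HMP}, let $\psi_{j,\theta}(u)=2^{-3j}\psi(2^{-j}r_\theta^{-1}u)$, where the rotations $r_\theta$ are indexed by $\theta\in[0,\pi]^2$. The wavelet invariant at the scale $2^j$ is
\[
\|\rho\ast\psi_{j,\cdot}\|_2^2=\int_{[0,\pi]^2}\int_{\R^3}|\rho\ast\psi_{j,\theta}(u)|^2\,du\,d\theta.
\]
We assume throughout that $\hpsi$ is supported in an annulus $\{0<c_1\le|\omega|\le c_2\}$, that
\begin{equation}\label{eq:LP}
\sum_{j\in\Z}2^{2j}\int_{[0,\pi]^2}|\hpsi(2^jr_\theta^{-1}\omega)|^2\,d\theta=|\omega|^{-2}\quad\text{for }\omega\ne0,
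\end{equation}
and that $|\psi(u)|\le Ce^{-|u|^\gamma}$ for some $\gamma>0$. The first two conditions are those used in \cite{HMP}. The third is added here, and holds whenever $\hpsi$ is in a Gevrey class. For an example, take a Gevrey bump $\beta$ on $(0,\infty)$ which is positive on $[1,2]$, and
\[
\hpsi(\omega)=\frac{\beta(|\omega|)}{\pi|\omega|}\Big(\sum_j\beta(2^j|\omega|)^2\Big)^{-1/2}.
\]
Any ratio $c_2/c_1>2$ is obtained in this way.

Define $\kappa$ by $\hat\kappa(\omega)=4\pi\int|\hpsi(r_\theta^{-1}\omega)|^2d\theta$. It is an integral of autocorrelations of rotated wavelets, so $|\kappa(u)|\le Ce^{-|u/2|^\gamma}$, $\kappa(0)>0$ and $\int\kappa=0$. By Plancherel's formula,
\begin{equation}\label{eq:bj}
4\pi\,2^{2j}\|\rho\ast\psi_{j,\cdot}\|_2^2=2^{-j}\kappa(0)\sum_kz_k^2+b_j,
\qquad b_j=2^{-j}\int\kappa(2^{-j}u)\,d\mu(u).
\end{equation}
We have $\sum_j2^{-j}|\kappa(2^{-j}u)|\le C/|u|$. Taking Fourier transforms, \eqref{eq:LP} shows that $\sum_j2^{-j}\kappa(2^{-j}u)=1/|u|$ for $u\ne0$. Hence
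\begin{equation}\label{eq:sumb}
U(\rho)=\sum_{j\in\Z}b_j,\qquad\sum_{j\in\Z}|b_j|\le C.
\end{equation}

The terms in $\sum_kz_k^2$ are the self-interactions. For $\rho=\delta_0$ the energy is zero, whereas the sum of \eqref{eq:bj} over $2\log_2\epsilon\le j\le-\log_2\epsilon$, which is the regression of \cite{HMP}, grows like $\epsilon^{-2}$. The formulas of \cite{HMP} must thus be read with these terms deleted. Those below use the invariants as they are.

\section{Regression of Coulomb Energies}\label{sec:regression}

We first determine the cost of Fourier regressions. We then construct the wavelet regression, and finally bound from below the number of scales needed on the Lipschitz class.

\subsection{Optimal Fourier Invariant Regression}\label{sec:fourier}

The upper bound below combines a smooth frequency cut, as in Ewald summation \cite{Ewald}, with the exponential convergence of the trapezoid rule \cite{TW}. The lower bound follows the usual method of optimal recovery \cite{TWW}, which exhibits two inputs having the same measurements.

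\begin{theorem}\label{thm:fourier}
{\rm(i)} For $0<\epsilon\le1/8$ there are $n\le C\epsilon^{-1/3}|\log\epsilon|$ radii $\alpha_k$ and weights $w_k$ such that
\[
\Big|U(\rho)-\sum_{k=1}^nw_k\|\hrho_{\alpha_k}\|_2^2\Big|\le C\epsilon\quad\text{for all }\rho\in\cE_A.
\]
{\rm(ii)} For any $n\ge2$ radii $\alpha_k\geq 0$, there are $\rho_\pm\in\cE_A$ whose Fourier transforms agree on all the spheres $|\omega|=\alpha_k$, and such that $U(\rho_+)-U(\rho_-)\ge c\,(n^{-1}\log n)^3$.
\end{theorem}

\begin{proof}
(i) Let $\Lambda=\epsilon^{-1/3}$. Fix a real even $m_0\in \mathbf C_c^\infty(-2,2)$, equal to $1$ on $[-1,1]$, with $\int m_0=0$. Set
\[
m(\alpha)=\frac1{\sqrt{2\pi}}\int_\R m_0(s/\Lambda)\,e^{-(\alpha-s)^2/2}\,ds,
\]
and let $F(\alpha)$ be the right hand side of \eqref{eq:fourierinv}. The next lemma, proved in Appendix~\ref{app:cut}, controls the frequency cut.

\begin{lemma}\label{lem:cut}
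If $\rho\in\cL_A$, then $\big|U(\rho)-\frac1{4\pi^2}\int_\R m(\alpha)F(\alpha)\,d\alpha\big|\le C\Lambda^{-3}$.
\end{lemma}

By \eqref{eq:moment}, $F$ is holomorphic and bounded in the strip $|\mathrm{Im}\,\alpha|<a=1/(2A)$. In this strip $|m(\alpha)|\le C\exp(-\frac12(|\mathrm{Re}\,\alpha|-2\Lambda)_+^2)$. Shifting the contour gives $|\widehat{mF}(s)|\le C\Lambda e^{-a|s|}$. With the step $h=a/\log\Lambda$, Poisson's formula yields
\[
\Big|h\sum_{k\in\Z}m(kh)F(kh)-\int_\R mF\Big|\le C\Lambda^{1-2\pi}.
\]
The terms with $|k|h>3\Lambda$ contribute at most $Ce^{-\Lambda^2/2}$. There remain $O(\Lambda\log\Lambda)$ terms, and $F$ is even, which proves (i).

(ii) Let $T=\frac12\log n$ and $\Lambda=(2n+1)/T$, so that $\Lambda\ge e^T$. Fix a real nonzero $\beta\in\mathbf C_c^\infty(0,1)$. The conditions $\hat f(\alpha_k)=0$ are $2n$ real linear equations. They have a real solution $f(s)=\sum_{l=0}^{2n}f_l\,\beta(\Lambda s-l)$ with $\|f\|_2=1$. Its autocorrelation $\Phi(s)=\int f(s+t)f(t)\,dt$ is even and supported in $[-T,T]$, with $\Phi(0)=1$ and $\hat\Phi(\alpha_k)=0$. The bumps have disjoint supports, so $|\Phi^{(i)}|\le\|f^{(i)}\|_2\le C\Lambda^i$ for $i\le3$. Define
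\[
g(u)=-c_0\Lambda^{-3}\,\frac{\Phi'(|u|)}{|u|}=-c_0\Lambda^{-3}\int_0^1\Phi''(t|u|)\,dt.
\]
This function is $Cc_0$-Lipschitz, is bounded by $Cc_0e^{-T}$, and vanishes for $|u|>T$. Thus $\rho_\pm=\delta_0\pm g\in\cE_A$ if the constant $c_0>0$ is small. Integrating by parts in spherical coordinates gives $\hat g(\omega)=2\pi c_0\Lambda^{-3}\hat\Phi(|\omega|)$, which vanishes on the given spheres. Finally,
\[
U(\rho_+)-U(\rho_-)=4\int\frac{g(u)}{|u|}\,du=16\pi c_0\Lambda^{-3}.\qedhere
\]
\end{proof}

By (ii), any function of $n$ Fourier invariants, linear or not, which has an error at most $\epsilon$ on $\cE_A$ must have $n\ge c\,\epsilon^{-1/3}|\log\epsilon|$ for small $\epsilon$. The order in (i) is therefore exact.

\subsection{Sublogarithmic Wavelet Invariant Regression}\label{sec:wavelet}

We use the scales $-J\le j\le3J$, and modify the weights near both ends to account for the scales left out. For an integer $P\ge1$, let
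\begin{equation}\label{eq:Q}
Q(w)=\sum_iQ_iw^i=(2w-1)\prod_{m=1}^P\left(\frac{1-(2^{-m}w)^{k_m}}{1-2^{-mk_m}}\right)^{P},
\quad k_m=\Big\lceil\frac{\log_2(4P^2)}m\Big\rceil.
\end{equation}
Then $Q(1)=1$, $Q(1/2)=0$, and $Q$ vanishes to order $P$ at $2,4,\dots,2^P$. The exponents $k_m$ only serve to keep the coefficients bounded. The degree $D$ of $Q$ satisfies $P^2\le D\le P^2+CP\log^2(2P)$. Given $J\ge6$, we take the largest $P$ for which $2D\le J$, so that $c\sqrt J\le P\le\sqrt J$. The regression is
\begin{equation}\label{eq:UJ}
U_J(\rho)=4\pi\sum_{j=-J}^{3J}\lambda_{J,j}\,2^{2j}\,\|\rho\ast\psi_{j,\cdot}\|_2^2,
\qquad\lambda_{J,j}=\sum_{i\le\min(J+j,\,3J-j)}Q_i.
\end{equation}
It has $4J+1$ terms. The numbers $\lambda_{J,j}$ do not depend on the density, on $A$, or on the wavelet.

\begin{theorem}\label{thm:main}
For all $J\ge6$ we have $-2\le\lambda_{J,j}\le3$, and
\begin{align}
|U(\rho)-U_J(\rho)|&\le C\,2^{-3J+C\sqrt J\log J}&&\text{for all }\rho\in\cL_A,\label{eq:mainL}\\
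|U(\rho)-U_J(\rho)|&\le C\,2^{-cJ^{3/2}}&&\text{for all }\rho\in\cB_A.\label{eq:mainB}
\end{align}
As $\epsilon\to0$, an error $\epsilon$ is thus reached with $(4/3+o(1))|\log_2\epsilon|$ invariants on $\cL_A$, and with $O(|\log\epsilon|^{2/3})$ invariants on $\cB_A$.
\end{theorem}

\begin{proof}
Put $x=1/(4P^2)$, so that $2^{-mk_m}\le x$. Since $\log\frac{1+x}{1-x}$ is convex on $[0,1/4]$,
\begin{equation}\label{eq:Q5}
\sum_i|Q_i|\le3\Big(\frac{1+x}{1-x}\Big)^{1/(4x)}\le5.
\end{equation}
As $\sum_iQ_i=1$, all partial sums of the $Q_i$ lie in $[-2,3]$.

By definition, $U_J$ is the combination with coefficients $Q_i$ of the sums of \eqref{eq:bj} over $-J+i\le j\le3J-i$. The self-interactions cancel, because
\[
\sum_iQ_i\sum_{j=-J+i}^{3J-i}2^{-j}=2^{J+1}Q(1/2)-2^{-3J}Q(2)=0.
\]
With \eqref{eq:sumb}, this gives
\begin{equation}\label{eq:error}
U(\rho)-U_J(\rho)=\sum_iQ_i\Big(\sum_{n>J-i}b_{-n}+\sum_{n>3J-i}b_n\Big).
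\end{equation}
For Lipschitz densities, it is enough to know the size of each term.

\begin{lemma}\label{lem:lip}
If $\rho\in\cL_A$, then $|b_j|\le C\min(2^{3j},2^{-j})$.
\end{lemma}

The error is then at most $C2^{-3J}\sum_i|Q_i|8^i$. Moreover
\[
\sum_i|Q_i|8^i\le17\,(1-x)^{-P^2}\prod_{m=1}^P\big(1+2^{(3-m)k_m}\big)^P\le(CP)^{CP},
\]
since $2^{(3-m)k_m}$ is at most $CP^4$ for $m\le3$, and at most $2^{3-m}$ for $m>3$. This proves \eqref{eq:mainL}.

For bound states, we study the generating series $X_\pm(w)=\sum_{n\ge0}b_{\pm n}w^n$. Denoting by $(\cdot)_n$ the coefficient of $w^n$, \eqref{eq:error} reads
\begin{equation}\label{eq:error2}
U(\rho)-U_J(\rho)=\sum_{n>J}(QX_-)_n+\sum_{n>3J}(QX_+)_n.
\end{equation}
The Schr\"odinger equation enters through the following lemma.

\begin{lemma}\label{lem:mero}
There is a constant $C_0\ge1$ such that for all $\rho\in\cB_A$, the series $X_\pm$ extend meromorphically to $\C$ with the following properties. Their poles lie in $\{2^m:m\ge1\}$, the pole at $2^m$ has order at most $C_0m$, and for every integer $M\ge1$,
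\[
|X_\pm(w)|\le2^{C_0M^3}\quad\text{for }|w|=2^{M+1/2}.
\]
\end{lemma}

Take $M=\lfloor P/(2C_0)\rfloor$ and $R=2^{M+1/2}$. We may assume that $M\ge1$, since the error is always bounded by \eqref{eq:sumb} and \eqref{eq:Q5}. The poles in $|w|\le R$ have order at most $P$, so $QX_\pm$ is holomorphic on this disc. Cauchy's inequality and \eqref{eq:Q5} give
\[
|(QX_\pm)_n|\le5\,R^{D-n}\,2^{C_0M^3}.
\]
Since $J-D\ge P^2$ and $C_0M^2\le P^2/2$, inserting this in \eqref{eq:error2} yields
\[
|U(\rho)-U_J(\rho)|\le10\cdot2^{C_0M^3-MP^2}\le10\cdot2^{-MP^2/2}.
\]
As $MP^2\ge cJ^{3/2}$, this proves \eqref{eq:mainB}. Lemmas~\ref{lem:lip} and~\ref{lem:mero} are proved in Appendices~\ref{app:lip} and~\ref{app:mero}.
\end{proof}

If only Lipschitz densities are of interest, one may take $Q(w)=(2w-1)(2-w)$. The weights $\lambda_{J,j}$ are then $-2,3,1,\dots,1,3,-2$, and the same proof gives an error $C2^{-3J}$.

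The exponent $2/3$ comes from a count of poles. Removing those up to $2^M$ takes $O(M^2)$ scales, after which each further scale divides the error bound by $2^M$.

\subsection{Lower Bound for Lipschitz Densities}\label{sec:lower}

A Lipschitz density can carry energy in a frequency band which is invisible from all other scales. This rules out extrapolation on $\cL_A$.

\begin{theorem}\label{thm:lower}
Let $q\ge1$ be the smallest integer with $c_2<2^{q+1}c_1$. For any set $S\subset\Z$ of $n$ scales, there are $\rho_\pm\in\cL_A$ such that $\rho_+\ast\psi_{j,\theta}=\rho_-\ast\psi_{j,\theta}$ for all $j\in S$ and all $\theta$, and
\[
U(\rho_+)-U(\rho_-)\ge c\,2^{-3qn/4}.
\]
\end{theorem}

\begin{proof}
Fix a nonzero radial Schwartz function $\varphi$ with $\|\varphi\|_1\le1$ and $\|\nabla\varphi\|_\infty\le1$, such that $\hat\varphi\ge0$ is supported in $\{2^{-q}c_2<|\omega|<2c_1\}$. It is real, and $\int\varphi(u)|u|^{-1}du>0$ by Parseval's formula.

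Let $J=\lceil q(n+1)/4\rceil$. The interval $[-J,3J]$ contains $n+1$ disjoint blocks of $q$ consecutive integers. One of them, $\{l,\dots,l+q-1\}$, does not meet $S$. Put $g(u)=\min(2^l,2^{-3l})\,\varphi(2^{-l}u)$. Then $\rho_\pm=\delta_0\pm g\in\cL_A$, and $\hat g\,\hpsi_{j,\theta}=0$ for every $j$ outside the block. Finally,
\[
U(\rho_+)-U(\rho_-)=4\min(2^{3l},2^{-l})\int\frac{\varphi(u)}{|u|}\,du\ge c\,2^{-3J}.\qedhere
\]
\end{proof}

An error $\epsilon$ on $\cL_A$ thus requires $\frac4{3q}|\log_2\epsilon|-O(1)$ scales. This applies to nonlinear regressions, to $\mathbf L^1$ invariants, and to scattering coefficients of any order whose first scale lies in $S$. If $c_2<4c_1$ then $q=1$, and the optimal count is $\frac43|\log_2\epsilon|+O(1)$.

\section{Conclusion}

One linear formula regresses the Coulomb energy of all exponentially decaying molecular bound states from $O(|\log\epsilon|^{2/3})$ wavelet invariants, while keeping the optimal logarithmic order on Lipschitz densities. On decaying Lipschitz densities, Fourier regressions need a number of invariants of order $\epsilon^{-1/3}|\log\epsilon|$. The exponential gap between the two dictionaries, suggested by the upper bounds of \cite{HMP}, is therefore real.

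We have not shown that the exponent $2/3$ is optimal for bound states. The constants depend on the size of the molecule through $A$, and we have not estimated this dependence. As in the theorems of \cite{HMP}, the invariants are those of the density whose energy is computed. Regressions from a non-interacting approximation of this density are not covered.

\appendix

\section{Scale Series of Coulomb Eigenfunctions}\label{app:series}

For a formal series $F=\sum_{n\ge0}F_nw^n$ with coefficients in a Banach space, and $M\in\Z$, set
\[
[F]_M=\sum_n2^{Mn}\|F_n\|\in[0,\infty].
\]
This norm increases with $M$ and is submultiplicative. Sums and integrals of series are taken coefficient by coefficient. Poles will be removed with the entire functions
\[
Y(w)=\prod_{m\ge0}(1-2^{-m}w),\qquad Z(w)=\prod_{k\ge0}Y(2^{-k}w)=\prod_{m\ge0}(1-2^{-m}w)^{m+1}.
\]
Let $\bar Y_M=\prod_{m\ge0}(1+2^{M-m})$ and $\bar Z_M=\prod_{k\ge0}\bar Y_{M-k}$. Then $[Y(2^{-k}w)]_M\le\bar Y_{M-k}$. The norm $[\cdot]_M$ of $Z$, or of any subproduct of $Z$, is at most $\bar Z_M$, and $\bar Z_M\le2^{CM^3}$ for $M\ge1$.

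\subsection{A Recurrence Across Scales}

The passage from one scale to the next will be a $q$-difference equation with a regular singular point. The following lemma is a quantitative form of the classical Frobenius method for such equations.

\begin{lemma}\label{lem:rec}
Let $T(\tau)=\sum_kT_k\tau^k$, where the $T_k$ are operators on a Banach space, $\sum_k\|T_k\|\le A_1$ and $A_1\ge1$. Suppose that $T_0^n=\sum_{m\ge0}2^{-mn}\Pi_m$ for $n\ge1$, with $\|\Pi_m\|\le m+1$. If $\xi_{i+1}=T(2^{-i})\xi_i$ for $i\ge0$, then $\|\xi_i\|\le A_1^i\|\xi_0\|$, and $\Xi=\sum_i\xi_iw^i$ satisfies
\[
[Z\Xi]_M\le2^{CM^3}\|\xi_0\|\quad\text{for all }M\ge1,
\]
where $C$ depends only on $A_1$.
\end{lemma}

\begin{proof}
The first bound is immediate. The recurrence is equivalent to
\[
(1-wT_0)\,\Xi(w)=\xi_0+w\sum_{k\ge1}T_k\,\Xi(2^{-k}w).
\]
The formal inverse of $1-wT_0$ is $R(w)=1+\sum_m\frac{2^{-m}w}{1-2^{-m}w}\Pi_m$, and $[YR]_M\le(1+2^{M+2})\bar Y_M$. Since $Z(w)=Y(w)Z(w/2)$,
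\[
Z\Xi=YR\,\Big(Z(w/2)\,\xi_0+w\sum_{k\ge1}\prod_{i=1}^{k-1}Y(2^{-i}w)\;T_k\,(Z\Xi)(2^{-k}w)\Big).
\]
Put $e_M=\sup_{M'\le M}[Z\Xi]_{M'}/\bar Z_{M'}$. As $\bar Y_M\cdots\bar Y_{M-k+1}\bar Z_{M-k}=\bar Z_M$, we get
\[
[Z\Xi]_M/\bar Z_M\le(1+2^{M+2})\big(\|\xi_0\|+2^MA_1e_{M-1}\big)\quad\text{for all }M\in\Z.
\]
When $2^MA_1\le1/2$, the first bound gives $e_M\le2\|\xi_0\|$. By induction, $e_M\le2^{CM^2}\|\xi_0\|$ for $M\ge1$.
\end{proof}

\subsection{Mass Near a Collision Plane}

Write $x=(x_1,\dots,x_{d/3})\in\R^d$ with $x_i\in\R^3$. A \emph{collision map} is either $\ell(x)=x_i-x_{i'}$ with $i\ne i'$, or $\ell(x)=x_i-r$, in which case $r\in\R^3$ is called its center. These maps are $2$-Lipschitz. For a finite set $\cA$ of collision maps, we consider potentials
\begin{equation}\label{eq:V}
V=\sum_{\ell\in\cA}\frac{c_\ell}{|\ell|}+W,
\end{equation}
with $c_\ell\in\C$ and $W$ holomorphic on a given complex domain. The \emph{size} of $V$ is $\sum_\ell|c_\ell|+\sup|W|$.

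Fix $\ell_0\in\cA$ and a Borel function $\phi$ on $\R^3$, with $|\phi|\le1$, which vanishes for $|u|>1$. For an integrable function $g$ on $\R^d$, define
\[
I(g)=\sum_{n\ge0}w^n\int g(x)\,\phi(2^n\ell_0(x))\,dx.
\]
We write $\|\chi\|_{\mathbf C^k}=\max_{|\alpha|\le k}\|\partial^\alpha\chi\|_\infty$.

\begin{proposition}\label{prop:main}
Let $A_0\ge1$, let $\nu\ge0$ be an integer, let $\Omega\subset\R^d$, and let $\Omega'$ be the open $1/A_0$-neighborhood of $\Omega$. Suppose that $|\cA|\le A_0$, that distinct centers are at least $1/A_0$ apart, and that at most $\nu$ maps of $\cA$ vanish at any one point of $\Omega'$. Suppose that $W$ is holomorphic on the $1/A_0$-neighborhood of $\Omega$ in $\C^d$, and that $V$ has size at most $A_0$.

If $f,\tf\in\mathbf H^1(\Omega')$ both solve $\Delta f=Vf$, and $\chi$ is smooth and supported in $\Omega$, then for all $M\ge1$,
\begin{equation}\label{eq:prop}
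[Z^\nu I(\chi f\tf)]_M\le2^{CM^3}\,\|\chi\|_{\mathbf C^{CM}}\,\|f\|_{\mathbf H^1}\|\tf\|_{\mathbf H^1},
\end{equation}
where the integer $C$ depends only on $d$, $A_0$ and $\nu$.
\end{proposition}

\begin{proof}
Constants in this proof depend only on $d,A_0,\nu$. All cutoffs that we introduce are chosen in a Gevrey class, so that their $\mathbf C^k$ norms are at most $2^{Ck^2}$ for $k\ge1$.

Let $B$ be the unit ball of $\R^d$, and $G:\mathbf L^2(B)\to\mathbf H^1_0(B)$ the inverse of the Dirichlet Laplacian. Hardy's inequality, applied to an extension of $f$, gives $\|f/|\ell|\|_{\mathbf L^2(B)}\le C\|f\|_{\mathbf H^1(B)}$. Hence there is $\sigma=\sigma(d)\in(0,1]$ such that $GV$ has norm at most $1/2$ on $\mathbf H^1(B)$ when $V$ has size at most $\sigma$. We call $V$ \emph{small} if its collision maps are linear, $W$ is holomorphic on $\{y\in\C^d:|y|<2\}$, and its size is at most $\sigma$.

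The \emph{model case} for $\nu$ is the estimate \eqref{eq:prop} when $V$ is small, $|\cA|\le\nu$, $f,\tf\in\mathbf H^1(B)$, and $\chi$ is supported in $B(0,1/8)$. It is vacuous for $\nu=0$, since $\ell_0\in\cA$. Step~1 shows that the model case for $\nu$ implies the proposition for $\nu$. Steps~2 to~4 show that the proposition for $\nu-1$ implies the model case for $\nu$. The result follows by induction.

\medskip\noindent\emph{Step 1: reduction to the model case.}
Fix powers of two $t_*\le\sigma/(4A_0)$ and $\lambda\ge336d^2$. We claim that for each $x\in\Omega$ there are a radius $t=t_*\lambda^{-i}$, with $0\le i\le|\cA|$, and a point $p$ such that
\begin{equation}\label{eq:cluster}
|x-p|\le t/16,\qquad\text{and for each }\ell\in\cA,\quad\ell(p)=0\ \text{ or }\ |\ell(p)|\ge20t.
\end{equation}
The $|\cA|+1$ intervals $(21t/\lambda,21t]$ are disjoint, so one of them contains none of the numbers $|\ell(x)|$. Choose this $t$, and put $s=21t/\lambda\le t/(16d^2)$. Form a graph on the particles and the centers, with an edge for each $\ell\in\cA$ such that $|\ell(x)|\le s$. No component contains two centers, because $ds<1/A_0$. Move all particles of each component to its center, or to one of its particles if it has no center. The resulting point $p$ satisfies $|x-p|\le d^2s\le t/16$. The maps which are edges vanish at $p$, and the others satisfy $|\ell(p)|\ge21t-t/8$. This proves \eqref{eq:cluster}.

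Suppose that $\ell(p)\neq0$, and let $y\in\C^d$ with $|y|<2$. Then $|\ell(p+ty)-\ell(p)|\le|\ell(p)|/5$. The sum of the squares of the components of $\ell(p+ty)$ is therefore $|\ell(p)|^2(1+\vartheta)$ with $|\vartheta|<1/2$. Thus $1/|\ell(p+ty)|$ has a holomorphic extension to $|y|<2$, bounded by $1/t$. We absorb these terms in $W$. The potential $t^2V(p+ty)$ then has size at most $tA_0\le\sigma$, and is small. It has at most $\nu$ collision maps, because $B(p,t)\subset\Omega'$.

Take a partition of unity of $\R^d$ by lattice translates $\beta$ of one bump, whose support has diameter less than $t_*\lambda^{-A_0}/16$. For each $\beta$ with $\beta\chi\ne0$, apply \eqref{eq:cluster} at a point of $\Omega\cap\mathrm{supp}\,\beta$. Then $g=\beta\chi f\tf$ is supported in $B(p,t/8)$. Write $t=2^{-b}$, so that $b\le C$. The first $b$ coefficients of $I(g)$ are bounded by $\|g\|_1$. If $\ell_0(p)\ne0$, all the other coefficients vanish. If $\ell_0(p)=0$, they form the series $w^bt^dI(g(p+t\,\cdot))$, where $I$ is now defined with the linear part of $\ell_0$, and the model case applies. In both cases,
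\[
[Z^\nu I(g)]_M\le2^{CM^3}\|\chi\|_{\mathbf C^{CM}}\|f\|_{\mathbf H^1(B(p,t))}\|\tf\|_{\mathbf H^1(B(p,t))}.
\]
The balls $B(p,t)$ have bounded overlap. Summing over $\beta$ with the Cauchy--Schwarz inequality proves \eqref{eq:prop}.

\medskip\noindent\emph{Step 2: separation of scales.}
Consider the model case with $\nu\ge1$. Let $L=\bigcap_{\ell\in\cA}\ker\ell$, let $e$ be its codimension, and write $y=(y',y'')\in L\oplus L^\perp$. Choose a cutoff $\eta$ on $L$, supported in $|y'|\le1/4$, with integral $1$. If $L=\{0\}$, it carries the unit mass and $\eta=1$. Choose a cutoff $\zeta$ on $L^\perp$, equal to $1$ for $|y''|\le1/4$ and to $0$ for $|y''|\ge1/2$. Set
\[
\omega_0(y)=\eta(y')\zeta(2y''),\qquad\omega_1(y)=\eta(y')\big(\zeta(y'')-\zeta(2y'')\big),\qquad t_i=2^{-i-1}.
\]
For $|x|<1/8$ and $n\ge0$, a telescoping sum gives
\[
1=\int_{L}\Big(t_n^{e-d}\,\omega_0\Big(\frac{x-p}{t_n}\Big)+\sum_{i=0}^nt_i^{e-d}\,\omega_1\Big(\frac{x-p}{t_i}\Big)\Big)\,dp,
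\]
and only $|p|\le1/4$ contributes. Let $g=\chi f\tf$. Multiply this identity by $g(x)\phi(2^{n+1}\ell_0(x))$, integrate in $x$, and substitute $x=p+t_iy$. Since $2^{n+1}\ell_0(x)=2^{n-i}\ell_0(y)$, we obtain
\begin{equation}\label{eq:whitney}
I(g)=I(g)_0+w\int_{p\in L,\,|p|\le1/4}F_p\,dp,\qquad F_p=\sum_{i\ge0}w^i\,t_i^e\,\cI\big(g(p+t_i\,\cdot)\big),
\end{equation}
where
\[
\cI(g_1)=\int\omega_0(y)\,g_1(y)\,\phi(\ell_0(y))\,dy+I(\omega_1g_1).
\]

The function $\omega_1$ is supported in $\{|y|\le3/4,\ |y''|\ge1/8\}$. The $1/16$-neighborhood of this set lies in $B\setminus L$, where at most $\nu-1$ maps of $\cA$ vanish at any point. We apply the proposition for $\nu-1$, with $A_0=\max(16,\nu)$. It gives an integer $C'$ such that
\begin{equation}\label{eq:IH}
[Z^{\nu-1}\cI(\chi_1f_1\tf_1)]_M\le2^{C'M^3}\|\chi_1\|_{\mathbf C^{C'M}(B)}\|f_1\|_{\mathbf H^1(B)}\|\tf_1\|_{\mathbf H^1(B)}
\end{equation}
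for every smooth $\chi_1$, and all solutions $f_1,\tf_1$ associated with any small potential on $\cA$.

By \eqref{eq:whitney}, it remains to bound $[Z^\nu F_p]_M$ by the right hand side of \eqref{eq:prop}. We now fix $p$. All constants are independent of it.

\medskip\noindent\emph{Step 3: the recurrence.}
For complex $\tau$ with $|\tau|<7/4$, the potential
\[
V_\tau(y)=\frac\tau2\sum_{\ell\in\cA}\frac{c_\ell}{|\ell(y)|}+\frac{\tau^2}4\,W(p+\tau y/2)
\]
is small. The operator $S_\tau=(1-GV_\tau)^{-1}$ on $\mathbf H^1(B)$ is holomorphic in $\tau$, with norm at most $2$. It maps the subspace $\cH$ of harmonic functions bijectively onto the solutions of $\Delta f_1=V_\tau f_1$.

Let $\cD f_1(y)=f_1(y/2)$. Since $\frac14V_\tau(y/2)=V_{\tau/2}(y)$, the operator $\Theta(\tau)=S_{\tau/2}^{-1}\cD S_\tau$ maps $\cH$ into itself. It is bounded and holomorphic in $\tau$. The spaces of homogeneous harmonic polynomials of degree $m$ are mutually orthogonal in $\mathbf H^1(B)$, and their span is dense in $\cH$. If $\pi_m$ are the orthogonal projections on them, then $\Theta(0)=\cD=\sum_m2^{-m}\pi_m$ on $\cH$.

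Let $\cX$ be the projective tensor product of $\cH$ with itself, to which bounded bilinear maps extend with the same norm. On $\cX$, the family $T(\tau)=\Theta(\tau)\otimes\Theta(\tau)$ satisfies the hypotheses of Lemma~\ref{lem:rec}. Indeed, we can take $\Pi_m=\sum_{m'+m''=m}\pi_{m'}\otimes\pi_{m''}$, and Cauchy's inequality on $|\tau|=3/2$ gives $A_1\le C$.

Because $p\in L$, the functions $f(p+t_i\,\cdot)$ and $\tf(p+t_i\,\cdot)$ are solutions in $B$ for the potential $V_{2^{-i}}$. Write them as $S_{2^{-i}}h_i$ and $S_{2^{-i}}\tilde h_i$. Then $\xi_i=h_i\otimes\tilde h_i$ satisfies $\xi_{i+1}=T(2^{-i})\xi_i$, and $\|\xi_0\|\le C\|f\|_{\mathbf H^1}\|\tf\|_{\mathbf H^1}$. Since $Z(w)/Z(2^{-k}w)$ is a subproduct of $Z$, Lemma~\ref{lem:rec} gives, for every $k\ge0$,
\begin{equation}\label{eq:Xi}
[Z(w)\,\Xi(2^{-k}w)]_M\le\bar Z_M\,[Z\Xi]_M\le2^{CM^3}\|\xi_0\|.
\end{equation}

\medskip\noindent\emph{Step 4: Taylor expansion in the scale.}
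Consider the operator from $\cX$ to the scalar series, normed by $[\cdot]_M$, defined by
\[
\Gamma(\tau,\chi_1)(h\otimes\tilde h)=(\tau/2)^e\,Z^{\nu-1}\,\cI\big(\chi_1\,S_\tau h\,S_\tau\tilde h\big).
\]
It is linear in $\chi_1$, and its norm is at most $2^{CM^3}\|\chi_1\|_{\mathbf C^{C'M}(B)}$ by \eqref{eq:IH}. Each coefficient in $w$ is holomorphic in $\tau$. By Cauchy's formula on $|\tau|=3/2$, the $k$th Taylor coefficient of $\Gamma(\cdot,\chi_1)$ obeys the same bound multiplied by $(2/3)^k$.

Let $k_0=M+\lceil\log_2(2A_1)\rceil$. For $0\le\tau\le1$, Taylor's formula with integral remainder writes $\chi(p+\tau y/2)$ as a polynomial in $\tau$ of degree less than $k_0$, plus $\tau^{k_0}$ times a remainder. As functions of $y$, the coefficients and the remainder have $\mathbf C^{C'M}(B)$ norms at most $2^{CM}\|\chi\|_{\mathbf C^{C'M+k_0}}$. Multiplying the two expansions gives
\[
\Gamma\big(\tau,\chi(p+\tau\cdot/2)\big)=\sum_{k<k_0}\tau^k\,\Gamma_k+\tau^{k_0}\,\Gamma_*(\tau),\qquad0\le\tau\le1,
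\]
where the $\Gamma_k$ and $\Gamma_*(\tau)$ have norms at most $\gamma_M=2^{CM^3}\|\chi\|_{\mathbf C^{CM}}$. Set $\tau=2^{-i}$, apply this identity to $w^i\xi_i$, and sum over $i$:
\[
Z^{\nu-1}F_p=\sum_{k<k_0}\Gamma_k\,\Xi(2^{-k}w)+\sum_{i\ge0}(2^{-k_0}w)^i\,\Gamma_*(2^{-i})\,\xi_i.
\]
Here $\Gamma_k$ acts on $\cX$-valued series term by term. This action commutes with multiplication by $Z$, and multiplies $[\cdot]_M$ by at most $\gamma_M$. The last sum has norm at most $\gamma_M\|\xi_0\|\sum_i(2^{M-k_0}A_1)^i\le2\gamma_M\|\xi_0\|$. Multiplying by $Z$ and using \eqref{eq:Xi}, we get
\[
[Z^\nu F_p]_M\le\big(k_0\,2^{CM^3}+2\bar Z_M\big)\,\gamma_M\|\xi_0\|.
\]
This proves the model case for $\nu$.
\end{proof}

\section{Regression Lemmas from Section~\ref{sec:regression}}

\subsection{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

We must show that $\frac1{4\pi^2}\int mF=U(\rho)+O(\Lambda^{-3})$ on $\cL_A$.

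\begin{proof}
We have $\hat m(s)=\Lambda\hat m_0(\Lambda s)e^{-s^2/2}$. In particular $\int m=0$, so the self-interaction in \eqref{eq:fourierinv} does not contribute. For $r>0$,
\[
\frac1\pi\int_\R m(\alpha)\frac{\sin\alpha r}{\alpha r}\,d\alpha=\frac1{\pi r}\int_0^r\hat m(s)\,ds=\frac{m(0)}r-R(r),
\qquad R(r)=\frac1{\pi r}\int_r^\infty\hat m(s)\,ds.
\]
Hence $\frac1{4\pi^2}\int mF=m(0)U(\rho)-\int R(|u|)\,d\mu(u)$. Since $m_0=1$ on $[-1,1]$, the decay of the Gaussian gives $|m(0)-1|+|m''(0)|\le C\Lambda^{-3}$. Moreover $|R(r)|\le Cr^{-1}(1+\Lambda r)^{-4}$, so that
\[
\int_{\R^3}|u|\,|R(|u|)|\,du\le C\Lambda^{-3},\qquad
\int_{\R^3}R(|u|)\,du=2\int_0^\infty s^2\hat m(s)\,ds=-2\pi m''(0).
\]
As $g$ is bounded and Lipschitz, $\|R(|\cdot|)\ast g\|_\infty\le C\Lambda^{-3}$. This bounds the terms of $\int R\,d\mu$ which involve $g$. Pairs of distinct point charges contribute at most $C\Lambda^{-4}$.
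\end{proof}

\subsection{Proof of Lemma~\ref{lem:lip}}\label{app:lip}

We must show that $|b_j|\le C\min(2^{3j},2^{-j})$ on $\cL_A$.

\begin{proof}
The bound $C2^{-j}$ holds because $\kappa$ is bounded. Let $t=2^j$. Since $\int\kappa=0$,
\[
\Big|t^{-1}\int\kappa(v/t)\,g(u-v)\,dv\Big|\le A\,t^3\int|v|\,|\kappa(v)|\,dv,
\]
and likewise with $\kappa(-v)$ in place of $\kappa(v)$. The terms of $b_j$ which involve $g$ are thus at most $Ct^3$. For distinct point charges, the bound $|\kappa(u)|\le C|u|^{-4}$ gives $t^{-1}|\kappa((r_k-r_l)/t)|\le Ct^3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mero}}\label{app:mero}

Let $\rho\in\cB_A$. We must continue $X_\pm$ to $\C$, locate their poles, and bound them on the circles $|w|=2^{M+1/2}$. The coarse scales only require exponential decay, while the fine scales rely on Proposition~\ref{prop:main}.

\begin{proof}[Proof for $X_+$]
We have $b_n=\beta(2^{-n})$ with $\beta(\tau)=\tau\int\kappa(\tau u)\,d\mu(u)$. Since $\hat\kappa$ has compact support, $|\partial_\tau^m\kappa(\tau u)|\le C(c_2|u|)^m$. By \eqref{eq:moment}, $\int|u|^md|\mu|\le C^{m+1}m!$. Taylor's formula gives
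\[
\Big|\beta(\tau)-\sum_{m=1}^{M+1}\beta_m\tau^m\Big|\le C^M\tau^{M+2}\quad\text{for }0\le\tau\le1,\qquad|\beta_m|\le C^m.
\]
Therefore $X_+(w)-\sum_{m=1}^{M+1}\beta_m(1-2^{-m}w)^{-1}$ is holomorphic for $|w|<2^{M+2}$, and bounded by $C^M$ for $|w|\le2^{M+1}$. So $X_+$ has at most simple poles, at the points $2^m$ with $m\ge1$, and $|X_+|\le C^M$ on $|w|=2^{M+1/2}$.
\end{proof}

\begin{proof}[Proof for $X_-$]
For $\phi$ as in Appendix~\ref{app:series}, let $I_\phi=\sum_{n\ge0}w^n\int\phi(2^nu)\,d\mu(u)$. We first show that for some integer $\nu$ which depends only on $A$, and uniformly in $\phi$,
\begin{equation}\label{eq:Iphi}
[Z^\nu I_\phi]_M\le2^{CM^3}\quad\text{for all }M\ge1.
\end{equation}
Each spin component $\Psi_s$ solves $\Delta\Psi_s=V\Psi_s$, where $V$ has the form \eqref{eq:V} with $W=-2E$. This equation and Hardy's inequality give $\|\Psi_s\|_{\mathbf H^1}\le C$. The measure $\mu$ has three parts.
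\begin{enumerate}
\item The nucleus-nucleus part contributes a polynomial of degree at most $\log_2A$, with bounded coefficients.
\item The electron-nucleus part is a bounded combination of series $I(|\Psi_s|^2)$, with $\ell_0(x)=x_i-r_k$ and the test functions $\phi(\pm\,\cdot)$. Proposition~\ref{prop:main} applies with $\Omega=\R^{3N}$, $\chi=1$, $f=\Psi_s$ and $\tf=\bar f$.
\item The electron-electron part is a sum of series $I(|f|^2)$ on $\R^{6N}$, with $f(x,x')=\Psi_s(x)\Psi_{s'}(x')$ and $\ell_0(x,x')=x_i-x'_{i'}$. Both $f$ and $\bar f$ are solutions for the potential $V(x)+V(x')$. Proposition~\ref{prop:main} applies after adding $\ell_0$ to $\cA$ with the coefficient $0$.
\end{enumerate}
Taking for $\nu$ a bound on the number of collision maps proves \eqref{eq:Iphi}.

Now restrict $\kappa$ to the ball $|u|\le1$ and to the shells $2^{i-1}<|u|\le2^i$. By its decay, $\kappa(u)=C\sum_{i\ge0}2^{-i^2}\phi_i(2^{-i}u)$, where each $\phi_i$ is a test function of the above type. Then
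\[
X_-(w/2)=\sum_{n\ge0}w^n\int\kappa(2^nu)\,d\mu(u)=C\sum_{i\ge0}2^{-i^2}\big(p_i(w)+w^iI_{\phi_i}(w)\big),
\]
where $p_i$ is a polynomial of degree less than $i$, with coefficients bounded by $|\mu|(\R^3)$. Since $\sum_i2^{Mi-i^2}\le C2^{M^2}$, \eqref{eq:Iphi} gives $[Z(w)^\nu X_-(w/2)]_M\le2^{CM^3}$ for all $M\ge1$.

Thus $Z(2w)^\nu X_-(w)$ is entire, and is bounded by $2^{CM^3}$ for $|w|\le2^{M+1}$. It follows that $X_-$ is meromorphic, with a pole of order at most $\nu(m+2)$ at $2^m$ for $m\ge-1$, and no other poles. By \eqref{eq:sumb}, $X_-$ is bounded in the open unit disc, so $1/2$ and $1$ are not poles. Finally, on $|w|=2^{M+1/2}$ the factors of $Z(2w)$ with $m\le M$ have modulus at least $1$. Hence
\[
|Z(2w)|\ge\prod_{m>M}\big|1-2^{M+3/2-m}\big|^{m+1}\ge2^{-CM},
\]
and $|X_-(w)|\le2^{CM^3}$ on this circle.
\end{proof}

\end{document}
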